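# CONSISTENCY OF NADE: A COVERING-FREE PROOF BY SUMMATION BY PARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the consistency theorem for Neural Autonomous Differential Equations (NADE), an estimator that fits a curve to noisy observations and then regresses a vector field on the curve's derivative. The existing proof follows the standard route for two-stage estimators. It covers the curve class by finite nets, proves that both objectives converge uniformly, and applies an argmin theorem twice. We give a shorter proof consisting of (i) one summation by parts, which controls the noise, and (ii) one deterministic subsequence argument, which identifies both parameters. The proof is self-contained and gives every conclusion of the original theorem. It does not need the Lipschitz hypothesis on the vector fields.

## 1 INTRODUCTION

A long-established way to estimate a differential equation without solving it is to smooth the data first and match derivatives afterwards (Varah, 1982). NADE (Anonymous, 2027) applies this strategy to autonomous systems,

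$$\dot x(t)=f_\theta(x(t)),\qquad x(t)\in\mathbb R^d. \tag{1}$$

Its main guarantee, Theorem 4.1 of that paper, concerns a well-specified parametric model observed on an increasingly fine grid. The theorem says that the method recovers the trajectory, its derivative, and the vector field along it.

The usual proofs of such results approximate each empirical objective over its whole parameter space and then transfer the approximation to the minimizers. Here that is more than is needed. The hypotheses already bound the derivatives of the candidate curves, and the true parameters satisfy the differential equation exactly. We use these two facts directly.

### 1.1 Our approach and contributions

The difficulty in the first stage is that the fitted curve depends on the noise, so their inner product is not a sum of independent terms. Summation by parts rewrites this inner product as a pairing of *increments of the curve* with *partial sums of the noise*. The increments are $O(1/n)$ whichever curve was selected. The curve therefore drops out of the bound, leaving a variance calculation.

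What remains is deterministic. A uniformly convergent sequence of continuous functions whose mean squares on the grids tend to zero must have limit zero. Applied to the trajectory error, this fact identifies the first parameter. Applied to the residual of the differential equation, it identifies the second.

This note provides:

1. a proof of the full theorem with no nets, equicontinuity arguments, perturbation bounds for the objectives, or argmin theorem;
2. two small by-products: the theorem holds without its Lipschitz hypothesis, and its rollout corollary holds without assuming that the learned field is consistent near the orbit.

Section 2 reviews earlier proofs and credits the ideas used. Section 3 defines the estimator, Section 4 states the theorem, and Section 5 compares the arguments. The complete proof is in Appendix A.

## 2 Background and Related Work

We begin with the proofs closest to ours.

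**The NADE proof.** Anonymous (2027, Appendix C) treats the first stage with uniform convergence of Riemann sums, a finite net, a weak law at each net point, a union bound, and the argmin theorem. The second stage takes another uniform Riemann-sum argument, a Lipschitz perturbation estimate, and the argmin theorem again.

**Nonlinear least squares.** Jennrich (1969) proves consistency on a compact parameter space by examining limit points of the estimator, and we borrow that device. His proof first establishes uniform convergence of the noise cross-products by a covering argument. Wu (1981) weakens the conditions using a strong law in a space of continuous functions. Comparing a least-squares fit with the truth alone is also standard, and is known as the *basic inequality* (van de Geer, 2000).

**Two-step estimators for ODEs.** Brunel (2008, Proposition 2.1) has a short argument for the second stage. It assumes a consistent first stage, uses an integral criterion, and concludes through a Lipschitz bound and the argmin theorem. Gugushvili & Klaassen (2012) prove consistency and a $\sqrt n$ rate with a kernel first stage, again through convergence of an integral criterion.

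**Wider related work.** Pairing the increments of a fit with a transform of the noise is familiar from total-variation denoising (Hütter & Rigollet, 2016; Wang et al., 2016). Our noise bound is an elementary instance of that idea. Chafaï & Concordet (2007) avoid uniform laws of large numbers for M-estimators with i.i.d. data, though they still use a finite cover. Das et al. (2026) prove deterministic convergence results for derivative regression when the field is linear in its parameters. None of our individual tools is new. The contribution is to combine them into a short, complete proof of this theorem.

## 3 Two-Stage Estimation of Time-Invariant Dynamics

### 3.1 Fitting the Trajectory

Let $s_0:\mathcal T\to\mathbb R^d$, with $\mathcal T=[0,\tau]$, solve equation 1 for $\theta=\theta_0$. The data are

$$Y_k=s_0(t_k)+\varepsilon_k,\qquad t_k=k\tau/n,\qquad k=0,\dots,n, \tag{2}$$

where the dependence of $Y_k$, $t_k$ and $\varepsilon_k$ on $n$ is suppressed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\mathcal T$, and

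$$\|g\|_n^2:=\frac1{n+1}\sum_{k=0}^n|g(t_k)|^2,$$

regarding $Y$ and $\varepsilon$ as functions on the grid. Given candidate curves $\{s_\eta:\eta\in\Theta_s\}$, the first stage selects

$$\hat\eta_n\in\operatorname*{argmin}_{\eta\in\Theta_s}\|Y-s_\eta\|_n^2. \tag{3}$$

### 3.2 Fitting the Vector Field

Given candidate fields $\{f_\theta:\theta\in\Theta_f\}$, define the *trajectory error* and the *equation residual* by

$$h_\eta(t):=s_\eta(t)-s_0(t),\qquad r_{\eta,\theta}(t):=f_\theta(s_\eta(t))-\dot s_\eta(t).$$

The second stage selects

$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta_f}\|r_{\hat\eta_n,\theta}\|_n^2. \tag{4}$$

These are the estimators in equations 10 and 11 of Anonymous (2027). Any measurable choice of minimizers is allowed.

## 4 Theoretical Analysis

The hypotheses are listed in Assumption A.1. They ask for centered independent noise of bounded variance, compact parameter spaces, continuous parameterizations, and identifiability. They are the original hypotheses with the Lipschitz condition deleted.

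**Theorem 4.1 (Parametric consistency; Anonymous, 2027).** *Under Assumption A.1, both estimators are consistent:*

$$\hat\eta_n\to_p\eta_0,\qquad\hat\theta_n\to_p\theta_0. \tag{5}$$

*The fitted curve converges in $C^1$,*

$$\|s_{\hat\eta_n}-s_0\|_\infty+\|\dot s_{\hat\eta_n}-\dot s_0\|_\infty\to_p0, \tag{6}$$

*and the fitted field satisfies*

$$\int_0^\tau\big|f_{\hat\theta_n}(s_0(t))-f_{\theta_0}(s_0(t))\big|^2\,dt\to_p0. \tag{7}$$

The proof shows that the integrand in equation 7 tends to zero in probability uniformly in $t$. Corollary A.2 uses this to obtain convergence of rollouts.

## 5 Discussion and Limitations

The table shows what replaces each part of the original proof.

| Task | Anonymous (2027) | This note |
|---|---|---|
| Control the noise | Finite net, weak law, union bound, limit in the net radius | Summation by parts and a variance bound |
| Pass from the grid to the interval | Uniform Riemann sums over two equicontinuous classes | Riemann sums of a fixed continuous function |
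| Carry the first stage into the second | Lipschitz perturbation bound, uniform in $\theta$ | Comparison with $\theta_0$ alone |
| Identify the parameters | Argmin theorem, twice | One convergent subsequence |

The shortest earlier route we know would adapt Jennrich (1969) for the first stage and Brunel (2008) for the second. Written out in full, it still needs the covering argument, the perturbation bound and an argmin theorem, along with a uniform comparison between sums and integrals. The proof in Appendix A needs none of these and invokes no result from estimation theory.

**Limitations.** Our noise bound uses the bound on $\dot s_\eta$. The theorem's hypotheses supply it, but a covering argument would handle the first stage for merely continuous curves too. We also inherit the scope of the original statement. The curve class is fixed, which excludes splines with a growing number of knots. The parameter $\theta_0$ must be unique, which for neural networks requires removing parameter symmetries.

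## A Mathematical Proofs

**Assumption A.1 (Regularity and identifiability).**

1. **Noise.** For each $n$, the errors $\varepsilon_0,\dots,\varepsilon_n$ are independent and centered, with $\mathbb E|\varepsilon_k|^2\le\sigma^2$ for a constant $\sigma$ independent of $k$ and $n$.
2. **Compactness.** $\Theta_s$ and $\Theta_f$ are compact subsets of Euclidean spaces.
3. **Continuity of the curves.** $s_\eta\in C^1(\mathcal T;\mathbb R^d)$ depends continuously on $\eta$ in the $C^1$ norm.
4. **Identifiability of the curve.** $h_\eta\equiv0$ for exactly one $\eta\in\Theta_s$, denoted $\eta_0$.
5. **Continuity of the fields.** All the curves $s_\eta$ take values in one compact set $K$, and $f_\theta(x)$ is jointly continuous on $\Theta_f\times K$.
6. **Identifiability of the field.** $r_{\eta_0,\theta}\equiv0$ for exactly one $\theta\in\Theta_f$, namely $\theta_0$.

In the original, item 6 requires that $r_{\eta_0,\theta_0}\equiv0$ and that $\theta_0$ uniquely minimize $\int_0^\tau|r_{\eta_0,\theta}|^2dt$. The two forms are equivalent because the residuals are continuous in $t$.

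*Proof of Theorem 4.1.* **Step 1: summation by parts.** By items 2–4, there is a constant $B$ with $\|h_\eta\|_\infty\le B$ and $\|\dot h_\eta\|_\infty\le B$ for all $\eta$. Put $h:=h_{\hat\eta_n}$ and $S_j:=\sum_{k=j}^n\varepsilon_k$. Comparing $\hat\eta_n$ with $\eta_0$ in equation 3 gives $\|\varepsilon-h\|_n^2\le\|\varepsilon\|_n^2$. Expanding the square and summing by parts, we get

$$
\begin{aligned}
\frac{n+1}{2}\|h\|_n^2\le\sum_{k=0}^n\varepsilon_k\cdot h(t_k)
&=S_0\cdot h(0)+\sum_{j=1}^nS_j\cdot\big(h(t_j)-h(t_{j-1})\big)\\
&\le B|S_0|+\frac{B\tau}{n}\sum_{j=1}^n|S_j|.
\end{aligned}
$$

By item 1, $\mathbb E|S_j|\le(\mathbb E|S_j|^2)^{1/2}\le\sigma\sqrt{n+1}$. Hence

$$\mathbb E\|h_{\hat\eta_n}\|_n^2\le\frac{2B\sigma(1+\tau)}{\sqrt{n+1}}.$$

By Markov's inequality, the event $A_n:=\{\|h_{\hat\eta_n}\|_n^2\le n^{-1/4}\}$ has probability tending to one.

**Step 2: one subsequence.** We use two elementary facts. First, $h_\eta$ and $r_{\eta,\theta}$ depend continuously on $(\eta,\theta)$ in the supremum norm. This follows from item 3 and the uniform continuity of $f$ on the compact set $\Theta_f\times K$. Second, for continuous $g$ and along any sequence of indices $n\to\infty$,

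$$\|g_n-g\|_\infty\to0\quad\text{and}\quad\|g_n\|_n\to0\qquad\Longrightarrow\qquad g\equiv0. \tag{8}$$

Indeed, $\|g\|_n\le\|g_n\|_n+\|g-g_n\|_\infty\to0$, while the Riemann sums $\|g\|_n^2$ tend to $\tau^{-1}\int_0^\tau|g|^2dt$.

Fix $\delta>0$. To prove equation 5, it suffices to show that, for all large $n$,

$$|\hat\eta_n-\eta_0|+|\hat\theta_n-\theta_0|<\delta\quad\text{everywhere on }A_n.$$

Suppose this fails for infinitely many $n$. For each such $n$, let $(\eta_n,\theta_n)$ be the value of the estimators at one outcome in $A_n$ where it fails. By compactness, this deterministic sequence has a subsequence converging to some $(\eta,\theta)\ne(\eta_0,\theta_0)$. We work along that subsequence.

Since $\|h_{\eta_n}\|_n^2\le n^{-1/4}$, equation 8 gives $h_\eta\equiv0$. Thus $\eta=\eta_0$ by item 4. Comparing $\theta_n$ with $\theta_0$ in equation 4 now gives

$$\|r_{\eta_n,\theta_n}\|_n\le\|r_{\eta_n,\theta_0}\|_n\le\|r_{\eta_n,\theta_0}\|_\infty\to\|r_{\eta_0,\theta_0}\|_\infty=0.$$

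So equation 8 gives $r_{\eta_0,\theta}\equiv0$, and $\theta=\theta_0$ by item 6. This contradiction proves equation 5.

Equation 6 follows from equation 5 and item 3. Likewise, continuity of $\theta\mapsto r_{\eta_0,\theta}$ gives

$$\sup_{t\in\mathcal T}\big|f_{\hat\theta_n}(s_0(t))-f_{\theta_0}(s_0(t))\big|=\|r_{\eta_0,\hat\theta_n}\|_\infty\to_p0, \tag{9}$$

which implies equation 7. □

Corollary C.2 of Anonymous (2027) derives rollout convergence under the additional assumption that $f_{\hat\theta_n}$ is uniformly consistent on a tube around the orbit. With equation 9, their Gronwall argument works without that assumption.

**Corollary A.2 (Rollout consistency).** *Let Assumption A.1 hold. Suppose that, for some $\rho>0$ and $L<\infty$, every $f_\theta$ is $L$-Lipschitz on*

$$K_\rho:=\{x:\operatorname{dist}(x,s_0(\mathcal T))\le\rho\}$$

*and locally Lipschitz on an open set $U\supset K_\rho$. Let $\hat x_n$ be the maximal solution in $U$ of $\dot x=f_{\hat\theta_n}(x)$ started at $\hat x_{0,n}$, where $\hat x_{0,n}\to_ps_0(0)$. Then $\hat x_n$ exists on $\mathcal T$ with probability tending to one, and $\|\hat x_n-s_0\|_\infty\to_p0$.*

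*Proof.* By equation 9,

$$\Delta_n:=|\hat x_{0,n}-s_0(0)|+\tau\|r_{\eta_0,\hat\theta_n}\|_\infty\to_p0.$$

Work on the event $\{e^{L\tau}\Delta_n<\rho\}$, whose probability tends to one. The error $z:=\hat x_n-s_0$ satisfies $|z(0)|<\rho$ and

$$\dot z=f_{\hat\theta_n}(\hat x_n)-f_{\hat\theta_n}(s_0)+r_{\eta_0,\hat\theta_n}.$$

As long as the solution exists and $|z|$ has not exceeded $\rho$, we have $|z(t)|\le\Delta_n+L\int_0^t|z(u)|\,du$. Gronwall's inequality then gives $|z(t)|\le e^{L\tau}\Delta_n<\rho$, so $|z|$ never reaches $\rho$. The solution therefore stays in the compact set $K_\rho\subset U$, extends to all of $\mathcal T$, and satisfies $\|z\|_\infty\le e^{L\tau}\Delta_n$. □
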